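\documentclass[11pt]{article}

\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\proj}{\mathrm{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{A Counting Proof for the Projection onto\\ a Three-view Cardinality Constrained Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
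Greedy methods for sparse optimization repeatedly project onto a set defined by cardinality constraints. Yang et al.\ showed that, when the constraints have a Three-view Cardinality Structure (TVCS), this projection is a linear program whose vertices are all integer points. Their theorem is usually derived from total unimodularity or from network flows. In this paper, we prove it in three short paragraphs that use neither. We append one coordinate, merge the slack part of each view into a single block, and count equations. The proof has no determinants, graphs or induction. It rests on the fact that a homogeneous linear system with fewer independent equations than unknowns has a nonzero solution. We also give a short proof of the accompanying linear convergence theorem, including the case of a nonzero optimal value, which the original proof leaves out.
\end{abstract}

\section{Introduction}

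Many sparse models limit the number of nonzero variables in each of several groups. Let $\cG$ be a family of subsets of $[p]:=\{1,\dots,p\}$, and give each group $g\in\cG$ a nonnegative integer bound $\bs^g$.\footnote{The proof of \citet{yang2017} also takes $\bs$ to be an integer vector. Nothing is lost, since rounding $\bs$ down does not change $\Omega(\cG,\bs)$. Without this convention, Theorem~\ref{thm:main} fails already for $p=1$ and the bound $1/2$.} The feasible set is
\[
\Omega(\cG,\bs):=\{\bw\in\R^p \mid \|\bw_g\|_0\le \bs^g \text{ for all } g\in\cG\},
\]
where $\|\bw_g\|_0$ counts the nonzero entries of $\bw$ with index in $g$. Each step of a method such as iterative hard thresholding computes a projection
\begin{equation}\label{eq:proj}
\proj_{\Omega(\cG,\bs)}(\bv)\in\argmin_{\bw\in\Omega(\cG,\bs)}\|\bw-\bv\|^2 .
\end{equation}
This problem is NP-hard for arbitrary groups. \citet{yang2017} singled out the following tractable class.

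\begin{definition}[Three-view Cardinality Structure]
The family $\cG$ satisfies TVCS if $\cG=\{[p]\}\cup\cG_1\cup\cG_2$, where each of $\cG_1$ and $\cG_2$ consists of pairwise disjoint sets.
\end{definition}

Neither $\cG_1$ nor $\cG_2$ has to cover $[p]$. The standard example is a matrix with a budget for each row, a budget for each column and an overall budget, as in task-worker assignment and gene regulatory networks.

The main theorem of \citet{yang2017} says that under TVCS the linear programming (LP) relaxation of \eqref{eq:proj} has only integer vertices, so that an optimal vertex gives the exact projection. We give a simpler proof of this theorem in its full generality. The obstacle is the overall budget, which overlaps every other group. We make it a \emph{coordinate}, by appending $x_0=-(x_1+\dots+x_p)$ to a feasible point. The tight constraints are then captured by two partitions whose blocks have integer sums, and one count finishes the proof.

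To cover the rest of their analysis, we also reprove their reduction to an integer program and their convergence theorem. The proof of the main theorem depends on neither. Lemma~\ref{lem:ilp} and Theorems~\ref{thm:main} and~\ref{thm:rate} are numbered as in their paper.

\section{Related Works}

Most proofs of integrality go through total unimodularity (TU). \citet{yang2017} quote a TU criterion for the rows of $\cG_1\cup\cG_2$, add the all-ones row by a recursive analysis of determinants in three cases, and apply the theorem of \citet{hk1956}. Their result is also a special case of a theorem of \citet{edmonds1970}: the incidence matrix of a union of two laminar families is TU. (A family is laminar if any two members are nested or disjoint.) The usual proof subtracts rows until each family is disjoint, uses the TU property of bipartite incidence matrices, and passes to vertices by Cramer's rule. See \citet[Chapter~41]{schrijver2003} or, for a recent account, \citet[Appendix~B]{ma2026}. One can instead sign the rows and invoke the criterion of \citet{gh1962}; see \citet{budish2013}. These derivations are brief once the general theorems are granted.

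Other proofs use graphs. The constraints can be encoded in a flow network, and the result then follows from the integrality of flow polytopes. \citet[Lemma~4.8]{alon2017} prove a closely related rounding statement with such a network. \citet{koehl2024} argues directly for matrices with bounded row and column sums and a prescribed total. He perturbs along a cycle, an even path or a pair of odd paths, according to the case.

Our ingredients are classical. The closest argument is the counting proof for bipartite matchings in \citet[Chapter~3]{lau2011}: a tight constraint cannot contain just one fractional variable, and the constraints of the two sides are dependent when both cover all the variables. Adding a term to make a total integral is a familiar device in rounding, used for example by \citet{knuth1995} before he builds a network. Our contribution is to combine the two through partitions that depend on the given point, which removes the nested constraints, the network and the case distinctions. We have not seen this arrangement in print, although an argument so short may be folklore.

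Linear convergence without strong convexity is commonly derived from the error bound of \citet{hoffman1952}, as in \citet{yang2017} and \citet{necoara2019}. \citet{vantreek2025} treat general piecewise linear averaged operators, with a rate valid near the solution set. Our proof of Theorem~\ref{thm:rate} follows the same pattern of a decrease inequality combined with an error bound. It is close to the calculation of \citet{leventhal2010} for consistent systems of inequalities.

\section{Preliminary: Vertices and Tight Groups}

For a vector $\bx$ and an index set $S$, write $\bx(S):=\sum_{j\in S}x_j$. Define the polytope
\[
Q:=\{\bx\in[0,1]^p \mid \bx(g)\le\bs^g \text{ for all } g\in\cG\}.
\]
It is nonempty because it contains $\mathbf{0}$. A group $g$ is \emph{tight} at $\bx$ if $\bx(g)=\bs^g$. A \emph{vertex} is a point of $Q$ that is not the midpoint of two distinct points of $Q$. As on any nonempty polytope, a linear function attains its maximum at a vertex.

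Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The square $\bv^2$ and the positive part $[\bz]_+$ are taken entry by entry.

\section{Projection Operator}

This section states the results and explains the ideas. Complete proofs are in the supplementary material below.

\subsection{LP Relaxation}

Projecting amounts to choosing a support, which is an integer linear program (ILP).

\begin{lemma}\label{lem:ilp}
The solutions of \eqref{eq:proj} are exactly the vectors $(v_jx_j)_{j\in[p]}$ for which $\bx$ solves
\begin{equation}\label{eq:ilp}
\max\ \langle\bv^2,\bx\rangle\quad\text{subject to}\quad \bx\in Q\cap\{0,1\}^p .
\end{equation}
\end{lemma}

Dropping the integer constraint gives the relaxation
\begin{equation}\label{eq:lp}
\max\ \langle\bv^2,\bx\rangle\quad\text{subject to}\quad \bx\in Q .
\end{equation}
The main theorem says that this relaxation is exact.

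\begin{theorem}[\citealp{yang2017}]\label{thm:main}
If $\cG$ satisfies TVCS, then every vertex of $Q$ is an integer point. Moreover, some vertex is optimal for both the LP \eqref{eq:lp} and the ILP \eqref{eq:ilp}.
\end{theorem}

To see why the overall budget needs care, take a $2\times2$ matrix with all bounds equal to $1$, and the point with $x_{11}=x_{22}=1/2$ and zeros elsewhere. No row or column is tight, so the usual argument for bipartite matchings would move a single entry up and down. That violates the overall budget. Our proof merges the slack rows into one block, merges the slack columns into another, and preserves the sum of every block. Here this gives the equation $d_{11}+d_{22}=0$ for the direction $\bd$.

In general, with $n$ fractional coordinates, each view gives at most $n/2$ equations. One equation is redundant, so a nonzero direction always exists. The extra coordinate $x_0$ makes this count valid whether or not the overall budget is tight. Table~\ref{tab:compare} compares what the different proofs require.

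\begin{table}[htbp]
\centering
\small
\begin{tabular}{p{0.18\linewidth}p{0.35\linewidth}p{0.37\linewidth}}
\hline
Proof & Work specific to the constraints & Further ingredients\\
\hline
Yang et al. & Recursion on determinants in three cases & Bipartite TU; appending unit rows; Hoffman--Kruskal\\
Laminar families & Row subtraction in each square submatrix & Bipartite TU; appending unit rows; Cramer's rule\\
Row signing & A signing of each subset of rows & Ghouila-Houri; Hoffman--Kruskal\\
Flows & A network whose flows represent $Q$ & Integrality of flow polytopes\\
Alternating paths & Cycles, even paths, pairs of odd paths & Finding these in a bipartite graph\\
\textbf{This paper} & One extra coordinate and one count & An underdetermined homogeneous system has a nonzero solution\\
\hline
\end{tabular}
\caption{Ways to prove that the vertices of $Q$ are integer points.}
\label{tab:compare}
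\end{table}

\subsection{Linearly Convergent Algorithm}

\citet{yang2017} solve \eqref{eq:lp} by applying projected gradient descent to the squared violation of its optimality conditions. The next theorem gives the convergence guarantee.

\begin{theorem}\label{thm:rate}
Let $f(\bz)=\|[A\bz-a]_+\|^2+\|B\bz-b\|^2$, and let $\Omega=\{\bz\mid C\bz\le c\}$ be nonempty. Let $L>0$ be a Lipschitz constant of $\nabla f$, and let $0<\gamma<2/L$. Then the set $Z^*$ of minimizers of $f$ over $\Omega$ is nonempty. From any starting point, the iterates $\bz^{t+1}=\proj_\Omega(\bz^t-\gamma\nabla f(\bz^t))$ satisfy
\[
\dist(\bz^{t+1},Z^*)\le\alpha\,\dist(\bz^t,Z^*)\qquad\text{for all } t\ge0,
\]
where $\alpha<1$ depends only on $A$, $B$, $C$, $L$ and $\gamma$.
\end{theorem}

The original proof takes $\gamma=1/L$ and assumes that the optimal value is zero, which suffices for the projection problem. We avoid that assumption by comparing each residual with an optimal residual.\footnote{The original statement mentions only the dependence of $\alpha$ on $A$ and $B$, but $C$ is needed too. For $f(\bz)=z_2^2$ and $\Omega=\{z_2\ge\epsilon z_1\}$ with $\epsilon>0$, the point $(1,\epsilon)$ is at distance more than $1$ from $Z^*$, and a step moves it by at most $2\gamma\epsilon$.}

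The two theorems combine as in \citet{yang2017}. Let $D$ be the matrix whose rows are the indicator vectors of the groups, and minimize
\[
\big([\bs^\top\ \mathbf{1}^\top]\,\by-\langle\bv^2,\bx\rangle\big)^2
+\big\|[\bv^2-[D^\top\ I]\,\by]_+\big\|^2+\big\|[D\bx-\bs]_+\big\|^2
\]
over $\bz=(\bx,\by)$ with $\bx\in[0,1]^p$ and $\by\ge\mathbf{0}$. By LP duality, the minimizers are the optimal primal-dual pairs of \eqref{eq:lp}. If \eqref{eq:lp} has a unique solution, it is an integer point by Theorem~\ref{thm:main}. Rounding $\bx^t$ then recovers it once $\alpha^t\dist(\bz^0,Z^*)<1/2$. An iteration costs $O(p+|\cG|)$ operations, because $D$ has at most $3p$ nonzero entries. The number of iterations depends on the instance, in particular through $\alpha$.

\section{Conclusion}

The exactness of the LP relaxation for the TVCS projection follows from a single count. After the overall budget becomes a coordinate, each of the other two views imposes at most half as many equations as there are fractional coordinates, and the two systems are dependent. A fractional point can therefore always move in two opposite directions, so it is never a vertex.

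\newpage
\begin{center}
{\Large Supplementary Material}
\end{center}
\setcounter{section}{0}

The three proofs below are independent of one another.

\section{Proof of Lemma~\ref{lem:ilp}}

This is the argument of \citet{yang2017}. A vector $\bw$ lies in $\Omega(\cG,\bs)$ exactly when its support is contained in the support of some $\bx\in Q\cap\{0,1\}^p$. For a fixed $\bx$, the unique such $\bw$ closest to $\bv$ has $w_j=v_jx_j$. Its squared distance from $\bv$ is $\|\bv\|^2-\langle\bv^2,\bx\rangle$, and minimizing this over $\bx$ is \eqref{eq:ilp}. \qed

\section{Proof of Theorem~\ref{thm:main}}

Let $\bx\in Q$ have a noninteger coordinate. Append $x_0:=-\bx([p])$, so that the coordinates indexed by $E:=\{0,1,\dots,p\}$ sum to zero, and let $F:=\{j\in E\mid x_j\notin\Z\}$. For $i=1,2$, partition $E$ into the tight groups of $\cG_i$ and one more block containing everything else. Every block has an integer sum, because the tight groups do and $\bx(E)=0$. Hence no block contains exactly one element of $F$, and each partition has at most $|F|/2$ blocks that meet $F$.

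We look for $\bd\in\R^E$, zero outside $F$, that sums to zero on every block of both partitions. There are $|F|$ unknowns and at most $|F|/2+|F|/2$ nontrivial equations. These equations are linearly dependent, since those of either partition add up to $\bd(F)=0$. So there is a solution $\bd\ne\mathbf{0}$. It satisfies $d_0=-\bd([p])$, and therefore $(d_1,\dots,d_p)\ne\mathbf{0}$.

Every tight group $g$ has $\bd(g)=0$: those in $\cG_1\cup\cG_2$ are blocks, and if $[p]$ is tight, then $x_0\in\Z$ and so $\bd([p])=-d_0=0$. Now discard coordinate $0$. Moving along $\bd$ changes neither the sum of a tight group nor a coordinate equal to $0$ or $1$. Thus $\bx\pm\epsilon\bd\in Q$ for small $\epsilon>0$, and $\bx$ is not a vertex.

For the second assertion, take a vertex that is optimal for \eqref{eq:lp}. We have just shown that it lies in the subset $Q\cap\{0,1\}^p$ of $Q$, so it is optimal for \eqref{eq:ilp} as well. \qed

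\paragraph{Remark.}
The construction of $\bd$ uses only that the groups called tight have integer sums. The proof therefore also allows integer lower bounds and equality constraints on the groups.

It also recovers the TU property established by \citet{yang2017}. Let $S$ be a nonsingular square submatrix of $D$, and let $\bu$ be an integer vector. Extend $S^{-1}\bu$ by zeros to $\bx\in\R^p$, and call a group tight if it indexes a row of $S$. If $\bx$ had a noninteger coordinate, the construction would give a nonzero vector in the kernel of $S$. So $S^{-1}\bu$ is an integer vector for every such $\bu$. Thus $S$ and $S^{-1}$ are both integer matrices, and $\det S=\pm1$.

\section{Proof of Theorem~\ref{thm:rate}}

We use two textbook inequalities. The projection $\proj$ onto a nonempty closed convex set satisfies
\begin{equation}\label{eq:firm}
\|\proj\bu-\proj\bu'\|^2\le\|\bu-\bu'\|^2-\|(\bu-\proj\bu)-(\bu'-\proj\bu')\|^2 .
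\end{equation}
A convex function with an $L$-Lipschitz gradient satisfies \citep[Theorem~2.1.5]{nesterov2004}
\begin{equation}\label{eq:coco}
\|\nabla f(\bu)-\nabla f(\bu')\|^2\le L\,\langle\nabla f(\bu)-\nabla f(\bu'),\bu-\bu'\rangle .
\end{equation}
We also need Hoffman's bound, and include a standard proof of it.

\begin{lemma}[\citealp{hoffman1952}]\label{lem:hoffman}
For every matrix $N$ there is $H>0$ such that $\dist(\bz,W)\le H\|[N\bz-q]_+\|$ for every $\bz$ and every nonempty polyhedron of the form $W=\{\bu\mid N\bu\le q\}$.
\end{lemma}

\begin{proof}
Choose $H>0$ so that $\|\lambda\|\le H\|N_J^\top\lambda\|$ for all $\lambda$ and each of the finitely many linearly independent sets $J$ of rows of $N$. Let $\bz\notin W$ and $\bu=\proj_W(\bz)$. By the optimality conditions for $\bu$, the vector $\bz-\bu$ is a nonnegative combination of rows active at $\bu$. By Carath\'eodory's theorem for cones, these rows can be taken linearly independent. Thus $\bz-\bu=N_J^\top\lambda$ with $\lambda\ge\mathbf{0}$ and $N_J\bu=q_J$, and
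\[
\|\bz-\bu\|^2=\langle\lambda,N_J\bz-q_J\rangle\le\|\lambda\|\,\|[N\bz-q]_+\|\le H\|\bz-\bu\|\,\|[N\bz-q]_+\|. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Stack $A,B,-B$ into a matrix $M$ and $a,b,-b$ into a vector $m$. With $r(\bz):=[M\bz-m]_+$, the convex function $f$ equals $\|r\|^2$, and $\nabla f=2M^\top r$.

The set $\{\by\mid M\bz-m\le\by\text{ for some }\bz\in\Omega\}$ is a linear image of a polyhedron, so it is closed and has a point $\by$ of least norm. It contains $r(\bu)$ for every $\bu\in\Omega$. A point $\bz\in\Omega$ with $M\bz-m\le\by$ has $\|r(\bz)\|\le\|\by\|$, and so it minimizes $f$. Hence the closed convex set $Z^*$ is nonempty.

Fix $t$, and write $\bz=\bz^t$, $\bz^+=\bz^{t+1}$ and $\bz^*=\proj_{Z^*}(\bz)$. Put
\[
\delta=\|\bz-\bz^*\|,\quad \rho=\|r(\bz)-r(\bz^*)\|,\quad \bh=\nabla f(\bz)-\nabla f(\bz^*),\quad \be=\bz-\bz^+-\gamma\bh .
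\]

\emph{Decrease.} The scalar inequality $([\xi]_+-[\eta]_+)(\xi-\eta)\ge([\xi]_+-[\eta]_+)^2$ gives $\langle\bh,\bz-\bz^*\rangle\ge2\rho^2$. By optimality, $\bz^*=\proj_\Omega(\bz^*-\gamma\nabla f(\bz^*))$. With $\kappa:=2\gamma(2-\gamma L)>0$, inequalities \eqref{eq:firm} and \eqref{eq:coco} yield
\begin{align}
\|\bz^+-\bz^*\|^2
&\le\|\bz-\bz^*-\gamma\bh\|^2-\|\be\|^2\notag\\
&\le\delta^2-\gamma(2-\gamma L)\langle\bh,\bz-\bz^*\rangle-\|\be\|^2\notag\\
&\le\delta^2-(\kappa\rho^2+\|\be\|^2).\label{eq:decrease}
\end{align}

\emph{Error bound.} The polyhedron $W=\{\bu\mid M\bu\le m+r(\bz^*),\ C\bu\le c\}$ contains $\bz^*$. It lies in $Z^*$, because its points are feasible and satisfy $\mathbf{0}\le r(\bu)\le r(\bz^*)$. Entry by entry, we have
\[
M\bz-m-r(\bz^*)\le r(\bz)-r(\bz^*)\qquad\text{and}\qquad C\bz-c\le C(\bz-\bz^+)=C(\be+\gamma\bh).
\]
Since $\|\bh\|\le2\|M\|\rho$, Lemma~\ref{lem:hoffman} gives
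\[
\delta\le\dist(\bz,W)\le H\Big(\big(1+2\gamma\|C\|\|M\|\big)\rho+\|C\|\|\be\|\Big),
\]
where $H$ depends only on $M$ and $C$. By the Cauchy--Schwarz inequality, $\delta^2\le K(\kappa\rho^2+\|\be\|^2)$ for
\[
K:=1+H^2\left(\frac{(1+2\gamma\|C\|\|M\|)^2}{\kappa}+\|C\|^2\right).
\]
Substituting into \eqref{eq:decrease} gives $\dist(\bz^+,Z^*)^2\le(1-1/K)\,\delta^2$, so the theorem holds with $\alpha=\sqrt{1-1/K}$.
\end{proof}

\end{document}
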